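\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}

\title{A realization principle for blocked and collapsed Gibbs samplers and a classification of spectral gap inheritance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rates that the full, blocked, and collapsed Gibbs samplers for one target can have simultaneously are determined. Gibbs steps are orthogonal projections whose ranges shrink as the block grows. Apart from a trivial bound for random scans, this is shown to be the only constraint: every nested family of subspaces of a Hilbert space is realized by the Gibbs steps of a single target, with the rates of all cycles and mixtures reproduced to arbitrary accuracy. The attainable rates of any finite list of mixtures are then described by semidefinite programs. Explicit descriptions are obtained for uniformly chosen blocks and for two-component samplers. Finally, for targets that are Markov with respect to a given connected graph, all rules by which samplers inherit a spectral gap from other samplers are found.
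\end{abstract}

\section{Introduction}

A distribution on a product space can be explored by many different Gibbs samplers (Geman and Geman (1984), Gelfand and Smith (1990)). Coordinates can be updated singly or in blocks, some can be integrated out, and the updates can be scheduled deterministically or at random. A convergence analysis is usually available for only one or two of these algorithms. One would therefore like to know what the convergence of some of them says about the convergence of the others.

We begin informally and leave precise definitions to Section~\ref{sec:prelim}. Let $X=(X_1,\dots,X_K)$ have distribution $\pi$. The Gibbs step that updates the coordinates in a block $I$ acts on $L^2(\pi)$ as the orthogonal projection $P_I=\E[\,\cdot\mid X_{-I}]$. A \emph{cycle} is a product of Gibbs steps and a \emph{mixture} is a convex combination of them, where in both cases the blocks must cover all coordinates. Full and blocked Gibbs samplers have this form, and collapsed Gibbs samplers are spectrally equivalent to samplers of this form. The \emph{rate} $r_\pi(Q)$ of a cycle or mixture $Q$ is its spectral radius on functions with mean zero, and its spectral gap is $1-r_\pi(Q)$.

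Several relations between these rates are known. Chlebicka, {\L}atuszy\'nski and Miasojedow (2025) proved that either all full Gibbs samplers have a spectral gap or none does. Mak and Hobert (2026) extended this solidarity principle to any fixed collection of blocks, and they showed that all blocked and collapsed samplers inherit a spectral gap from a full one. They also derived further relations under conditional independence, and they gave an example in which one blocked sampler has a spectral gap and another does not. This leaves open which other inheritance rules exist and, more generally, which combinations of rates can occur. We answer both questions.

The range of $P_I$ shrinks as $I$ grows. Call any family $M=(M_I)$ of closed subspaces of a Hilbert space with this property \emph{nested}, and define $r_M(Q)$ by substituting the projection onto $M_I$ for $P_I$. Let $r_0(Q)$ be the rate of $Q$ when the coordinates are independent. No target has a smaller rate.

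\begin{thm}\label{thm:intro1}
For every nested family $M$ and every $\varepsilon>0$, there is a target $\pi$ such that
\[
\max\{r_M(Q),r_0(Q)\}\le r_\pi(Q)\le\max\{r_M(Q),r_0(Q)+\varepsilon\}
\]
for all cycles and mixtures $Q$ simultaneously. Conversely, the rates of every target have the form $\max\{r_M,r_0\}$ for some nested family $M$.
\end{thm}

\begin{proof}
See Theorem~\ref{thm:real} for the first assertion and Section~\ref{sec:nested} for the second.
\end{proof}

So the product structure of the state space and the Markovian nature of the operators impose no relation on the rates beyond $r_\pi\ge r_0$. Every non-strict inequality between the rates of blocked and collapsed Gibbs samplers is a statement about nested subspaces, and every counterexample among nested subspaces yields one among Gibbs samplers.

This allows attainable sets of rates to be computed. For any finite list of mixtures, we describe the closure of the attainable set by semidefinite programs. One case has a particularly simple answer. If $\gamma_k$ is the spectral gap of the sampler that updates $k$ uniformly chosen coordinates, then the closure of the set of attainable vectors $(\gamma_1,\dots,\gamma_{K-1})$ is given by
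\[
0\le\theta_1\le\dots\le\theta_{K-1}\le1,\qquad\text{where }\theta_k=\frac{K-k}{k}\cdot\frac{\gamma_k}{1-\gamma_k}.
\]

Our second main result settles the question of inheritance, and it does so under any conditional independence assumptions that are expressed by a connected graph $G$ on the coordinates. Write $Q\preceq Q'$ if every connected subset of $G$ that lies in a block of $Q$ also lies in a block of $Q'$.

\begin{thm}\label{thm:intro2}
Let $\mathscr G$ be a set of cycles and mixtures. There is a target, Markov with respect to $G$, for which the samplers with a spectral gap are exactly those in $\mathscr G$ if and only if $Q'\in\mathscr G$ whenever $Q\in\mathscr G$ and $Q\preceq Q'$.
\end{thm}

\begin{proof}
This is part of Theorem~\ref{thm:class}.
\end{proof}

The complete graph corresponds to making no assumption on the target. In particular, spectral gaps for several samplers never jointly imply more than they imply one at a time. The targets we construct for Theorem~\ref{thm:intro2} are strictly positive and have only pairwise interactions, and the samplers outside $\mathscr G$ are not even geometrically ergodic.

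The view of Gibbs steps as projections goes back to Amit (1991); see also Diaconis, Khare and Saloff-Coste (2010). Liu (1994) and Liu, Wong and Kong (1994) compared the norms of particular full, blocked, and collapsed samplers, and Roberts and Sahu (1997) studied blocking for Gaussian targets. For $K=2$, Qin and Jones (2022) found the exact relation between the deterministic and random scans. For larger $K$, Gaitonde and Mossel (2024) and Kwon, Jones and Qin (2026) gave inequalities between scans of a fixed set of updates. Closest to our result on uniformly chosen blocks is the theorem of Lee (2024) that $\gamma_k$ is at least a universal constant times $k\gamma_1$. The block sizes $1$ and $K-1$ are compared, in the language of spectral independence, by Anari et al.\ (2024). For $K\ge3$, these works supply valid relations or individual counterexamples. We are not aware of an earlier result showing that a list of such relations is complete.

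The proof of Theorem~\ref{thm:intro1} combines two known tools. The first is the representation of subspaces by Gaussian variables, which was used for sharp bounds on maximal correlations by Peyre (2010), among others. Gaussian targets alone cannot give the theorem (Remark~\ref{rem:gauss}). The second is secret sharing. We use one independent sharing for each set of coordinates, as in Benaloh and Leichter (1990), and we add inner products to the shares, as is done in leakage-resilient cryptography (Dav\`i, Dziembowski and Venturi (2010)). The point of the construction is that it reproduces the prescribed projections exactly while creating no other slowly mixing functions.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:real} proves the realization principle, and Section~\ref{sec:rates} applies it to find attainable rates. Section~\ref{sec:inherit} classifies inheritance and does not depend on Sections~\ref{sec:real} and~\ref{sec:rates}. Two auxiliary proofs appear in the appendices.

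\section{Preliminaries}\label{sec:prelim}

\subsection{Gibbs steps}

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. A \emph{target} is a Borel probability measure $\pi$ on a product of $K$ complete separable metric spaces such that none of the $K$ marginals is a point mass. The spaces may vary with the target. Let $X\sim\pi$. For $I\subseteq[K]$, write $X_I=(X_i)_{i\in I}$ and $X_{-I}=X_{[K]\setminus I}$, and define
\[
P_If=\E[f(X)\mid X_{-I}],\qquad f\in L^2(\pi).
\]
Then $P_\emptyset=\Id$, the operator $\Pi=P_{[K]}$ is the projection onto the constants, and $P_J\le P_I$ whenever $I\subseteq J$. A \emph{block} is a nonempty proper subset of $[K]$. The subspace of functions with mean zero is denoted by $L^2_0(\pi)$.

All Hilbert spaces are real and separable. For a bounded operator $T$, let $r(T)=\lim_n\|T^n\|^{1/n}$, which is the spectral radius of the complexification of $T$.

\subsection{Cycles, mixtures, and their rates}

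We need to speak of one algorithm applied to different targets. A \emph{cycle} is a sequence $(I_1,\dots,I_g)$ of blocks with union $[K]$. A \emph{mixture} is a probability vector $w=(w_I)$ on the set of blocks such that
\[
c(w):=\min_{i\in[K]}\sum_{I\ni i}w_I>0;
\]
its blocks are those with positive weight. A \emph{scheme} $Q$ is a cycle or a mixture. Its Markov operator $Q_\pi$ is $P_{I_1}\cdots P_{I_g}$ or $\sum_Iw_IP_I$, respectively, and its \emph{rate} is $r_\pi(Q)=r(Q_\pi-\Pi)$. The scheme has a \emph{spectral gap} if $r_\pi(Q)<1$.

Collapsed samplers are included in this definition. A cycle or mixture that targets the distribution of $X_S$ using blocks $J_1,\dots,J_g\subset S$ has the same rate as the corresponding scheme with blocks $J_d\cup([K]\setminus S)$. The two chains also converge at the same rate in total variation (Mak and Hobert (2026), Proposition~4.7 and Remark~4.8).

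For a scheme $Q$, let $\mathcal E_Q(f)=\sum_I\|f-P_If\|^2$, where the sum is over the distinct blocks of $Q$. We use the solidarity principle in the following form.

\begin{lem}\label{lem:solid}
A scheme $Q$ has a spectral gap if and only if there is $C<\infty$ such that $\Var_\pi f\le C\mathcal E_Q(f)$ for all $f\in L^2(\pi)$.
\end{lem}

For mixtures this is the variational formula for the gap. For cycles, both conditions fail if some nonconstant function is fixed by all the steps. Otherwise the lemma is Corollary~3.5 of Mak and Hobert (2026), which rests on Theorem~4.1 of Badea, Grivaux and M\"uller (2011).

Let $\mu_1,\mu_2,\dots$ be finitely or countably many probability measures, each on a $K$-fold product. Their \emph{product} is regarded as a measure on a $K$-fold product by grouping the $i$th coordinates of all the factors. The next lemma is a form of the tensorization of maximal correlation (Witsenhausen (1975)). A proof is given in Appendix~\ref{app:product}.

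\begin{lem}\label{lem:product}
Let $\pi$ be the product of the measures $\mu_t$, and let $P^{(t)}_I$ denote the Gibbs steps of $\mu_t$.
\begin{enumerate}
\item For all $I,J\subseteq[K]$, $\|P_IP_J-P_{I\cup J}\|\le\sup_t\|P^{(t)}_IP^{(t)}_J-P^{(t)}_{I\cup J}\|$.
\item For every mixture $w$, $r_\pi(w)=\sup_tr_{\mu_t}(w)$.
\end{enumerate}
\end{lem}

\subsection{Nested families of subspaces}\label{sec:nested}

A \emph{nested family} in a Hilbert space $H$ is a family $M=(M_I)_{I\subseteq[K]}$ of closed subspaces such that
\[
M_\emptyset=H,\qquad M_{[K]}=\{0\},\qquad M_J\subseteq M_I\ \text{ whenever }I\subseteq J.
\]
We do not require that $M_{I\cup J}=M_I\cap M_J$. Let $R_I$ be the orthogonal projection onto $M_I$. Define $Q_M$ by replacing each $P_I$ in $Q_\pi$ by $R_I$, and let $r_M(Q)=r(Q_M)$. Orthogonal direct sums of nested families satisfy $r_{M\oplus M'}=\max\{r_M,r_{M'}\}$.

The \emph{coordinate family} $M^0$ in $\R^K$ is given by $M^0_I=\operatorname{span}\{e_i:i\notin I\}$, where $e_1,\dots,e_K$ is the standard basis. Its rates, which are also those of a target with independent coordinates, are
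\[
r_0(Q)=\begin{cases}0&\text{if $Q$ is a cycle},\\ 1-c(w)&\text{if $Q$ is a mixture $w$}.\end{cases}
\]

Every target defines a nested family $M_I=\ran(P_I-\Pi)$ in $L^2_0(\pi)$, and $r_M=r_\pi$. Moreover,
\begin{equation}\label{eq:trivial}
r_\pi(Q)\ge r_0(Q)\quad\text{for every scheme }Q.
\end{equation}
To see this for a mixture $w$, let $i$ attain the minimum in $c(w)$ and let $f\in L^2_0(\pi)$ be a unit vector that depends only on $X_i$. Then $\langle Q_\pi f,f\rangle\ge\sum_{I\not\ni i}w_I=1-c(w)$.

\section{A realization principle for nested families}\label{sec:real}

\begin{thm}\label{thm:real}
Let $M$ be a nested family in $H$.
\begin{enumerate}
\item For every $\varepsilon>0$, there are a target $\pi$ and a linear isometry $V\colon H\to L^2_0(\pi)$ such that $P_IV=VR_I$ for all $I\subseteq[K]$ and
\[
\max\{r_M(Q),r_0(Q)\}\le r_\pi(Q)\le\max\{r_M(Q),r_0(Q)+\varepsilon\}
\]
for every scheme $Q$.
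\item If $H$ is finite-dimensional, then there are targets $\pi_n$ on $\R^K$ with strictly positive Lebesgue densities such that $r_{\pi_n}(Q)\to\max\{r_M(Q),r_0(Q)\}$ for every scheme $Q$.
\end{enumerate}
\end{thm}

In the first part, every rate with $r_M(Q)\ge r_0(Q)+\varepsilon$ is reproduced exactly. So are the autocovariances $\langle Q_M^nh,h\rangle$ for all schemes and all $h\in H$.

The plan is to attach a Gaussian random element $\xi_A$ to each nonempty $A\subseteq[K]$ and to divide it into shares, one for each coordinate in $A$, so that $\xi_A$ can be read from $X_A$ while fewer shares reveal nothing. Ordinary additive sharing does not suffice. Given the secret, each additive share is determined by the others, and such dependence can create unwanted slow modes. We therefore need shares that are almost independent given the secret.

\subsection{Sharing one bit}

Fix an integer $m\ge1$ and put $\eta=2^{-m/2}$. A \emph{share} is a pair $s=(a,y)\in\F\times\F^m$, where $\F$ is the field with two elements. For a nonempty $A\subseteq[K]$ and shares $s_A=(s_i)_{i\in A}$, define
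\[
\phi_A(s_A)=\sum_{i\in A}a_i+\sum_{\substack{i,j\in A\\ i<j}}y_i\cdot y_j\in\F .
\]
For $z\in\F$, let $\nu_{A,z}$ be the uniform distribution on $\{\phi_A=z\}$. Its density with respect to the uniform distribution on all $s_A$ is $1+(-1)^{z+\phi_A}$. We view $\nu_{A,z}$ as a measure on a $K$-fold product in which the coordinates outside $A$ are constant.

\begin{lem}\label{lem:bit}
Under $\nu_{A,z}$, the shares indexed by any proper subset of $A$ are independent and uniform. The Gibbs steps of $\nu_{A,z}$ satisfy $\|P_IP_J-P_{I\cup J}\|\le\eta$ for all $I,J\subseteq[K]$.
\end{lem}

\begin{proof}
Averaging the density over any one $a_i$ gives $1$, which proves the first claim.

For the second, we may assume that $I,J\subseteq A$. Let $S=J\setminus I$, $T=I\setminus J$, and $C=A\setminus(I\cup J)$. Since $P_IP_J-P_{I\cup J}=(P_I-P_{I\cup J})(P_J-P_{I\cup J})$, we must show that
\[
|\langle f,g\rangle|\le\eta\|f\|\|g\|
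\]
whenever $f=f(s_S,s_C)$ and $g=g(s_T,s_C)$ have conditional mean zero given $s_C$. If $S$ or $T$ is empty, then $f$ or $g$ vanishes. If $I\cap J\ne\emptyset$, then $s_S$, $s_T$, and $s_C$ are independent, so $\langle f,g\rangle=0$.

In the remaining case, $A$ is the disjoint union of $S$, $T$, and $C$, and both $S\cup C$ and $T\cup C$ are proper subsets of $A$. The norms and conditional means of $f$ and $g$ are thus the same as under the uniform distribution, whose expectation we denote by $\E_u$. It follows that $\E_u[fg]=0$ and
\[
|\langle f,g\rangle|=\bigl|\E_u[fg(-1)^{\phi_A}]\bigr|.
\]
Fix $s_C$, and put $Y=\sum_{i\in S}y_i$ and $Y'=\sum_{j\in T}y_j$. Then
\[
(-1)^{\phi_A}=\alpha(s_S)\beta(s_T)(-1)^{Y\cdot Y'}
\]
for some functions $\alpha$ and $\beta$ with values in $\{-1,1\}$. Under the uniform distribution, $Y$ and $Y'$ are independent and uniform on $\F^m$. Let $f_1(Y)=\E_u[f\alpha\mid Y,s_C]$ and $g_1(Y')=\E_u[g\beta\mid Y',s_C]$. The Hadamard matrix $((-1)^{y\cdot y'})$ has norm $2^{m/2}$, so
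\[
\bigl|\E_u[fg(-1)^{\phi_A}\mid s_C]\bigr|
=\Bigl|4^{-m}\sum_{y,y'}(-1)^{y\cdot y'}f_1(y)g_1(y')\Bigr|
\le\eta\,\E_u[f^2\mid s_C]^{1/2}\,\E_u[g^2\mid s_C]^{1/2}.
\]
(This estimate is Lindsey's lemma; see Chor and Goldreich (1988).) Averaging over $s_C$ and applying the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{Sharing a family of random elements}\label{sec:share}

Let $\xi=(\xi_A)$, indexed by the nonempty subsets $A$ of $[K]$, be random elements of $\F^{\N}$ with an arbitrary joint distribution. Write $\xi_{-I}=(\xi_A:A\cap I=\emptyset)$. Construct $X$ as follows. Given $\xi$, independently for every $A$ and every $t\in\N$, draw shares from $\nu_{A,z}$, where $z$ is the $t$th bit of $\xi_A$. Let $X_i$ be the list of all shares with index $i$. Each $X_i$ is nonconstant and takes values in a countable product of finite sets, so the distribution $\pi$ of $X$ is a target.

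Since $\xi_A$ is a function of $X_A$, the space $L^2(\xi)$ of square-integrable functions of $\xi$ is a closed subspace of $L^2(\pi)$. Let $N$ be its orthogonal complement.

\begin{prop}\label{prop:share}
Both $L^2(\xi)$ and $N$ are invariant under every $P_I$. On $L^2(\xi)$, the operator $P_I$ equals $\E[\,\cdot\mid\xi_{-I}]$. For every scheme $Q$,
\[
\|Q_\pi|_N\|\le r_0(Q)+5^K\eta .
\]
\end{prop}

\begin{proof}
Define the projections $\widetilde P_I=\E[\,\cdot\mid X_{-I},\xi]$. Then $P_I\le\widetilde P_I$, and $\widetilde P_{[K]}$ is the projection onto $L^2(\xi)$. For each fixed value of $\xi$, the operator $\widetilde P_I$ acts as a Gibbs step of the conditional distribution of $X$, which is a product of measures $\nu_{A,z}$. Applying Lemmas~\ref{lem:bit} and~\ref{lem:product} conditionally on $\xi$ and integrating gives
\begin{equation}\label{eq:commute}
\|\widetilde P_I\widetilde P_J-\widetilde P_{I\cup J}\|\le\eta\qquad\text{for all }I,J\subseteq[K].
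\end{equation}

\emph{Invariance.} If $A\cap I\ne\emptyset$, then $X_{-I}$ contains only a proper subset of the shares of each bit of $\xi_A$, and these shares are uniform whatever the value of $\xi$. Hence the conditional distribution of $X_{-I}$ given $\xi$ depends only on $\xi_{-I}$. Since $\xi_{-I}$ is also a function of $X_{-I}$, the conditional distribution of $\xi$ given $X_{-I}$ equals its conditional distribution $\kappa(\,\cdot\mid\xi_{-I})$ given $\xi_{-I}$. If $D\supseteq I$ and $f=F(X_{-D},\xi)$, it follows that
\[
P_If=\int F(X_{-D},\xi')\,\kappa(d\xi'\mid\xi_{-I}),
\]
which is again a function of $(X_{-D},\xi)$. Thus
\begin{equation}\label{eq:invariant}
P_I(\ran\widetilde P_D)\subseteq\ran\widetilde P_D\qquad\text{whenever }I\subseteq D.
\end{equation}
The case $D=[K]$, together with self-adjointness, proves the first two assertions.

\emph{Cycles.} Let $Q=(I_1,\dots,I_g)$. Put $T_d=P_{I_d}\cdots P_{I_g}$, $D_d=I_d\cup\dots\cup I_g$, and $e_d=\|(\Id-\widetilde P_{D_d})T_d\|$. Note that $e_g=0$. For $d<g$, the operator $T_d=P_{I_d}T_{d+1}$ is within $e_{d+1}$ in norm of
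\[
P_{I_d}\widetilde P_{D_{d+1}}T_{d+1}=P_{I_d}\widetilde P_{I_d}\widetilde P_{D_{d+1}}T_{d+1}.
\]
By \eqref{eq:commute}, this is within $\eta$ of $P_{I_d}\widetilde P_{D_d}T_{d+1}$, and the two are equal if $D_d=D_{d+1}$. By \eqref{eq:invariant}, the last operator maps into $\ran\widetilde P_{D_d}$. Therefore $e_d\le e_{d+1}+\eta$, and $e_d\le e_{d+1}$ if $D_d=D_{d+1}$. The sets $D_d$ change at most $K$ times, so $e_1\le K\eta$. Since $D_1=[K]$ and $N$ is invariant, $\|Q_\pi|_N\|\le K\eta$.

\emph{Mixtures.} We use an approximate Hoeffding decomposition. For $S\subseteq[K]$, define the self-adjoint operator
\[
\Delta_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\widetilde P_{[K]\setminus T}.
\]
M\"obius inversion gives $\widetilde P_I=\sum_{S\cap I=\emptyset}\Delta_S$. Expand $\Delta_S^2$ into $4^{|S|}$ terms indexed by pairs $(T,T')$, and replace each product by $\widetilde P_{[K]\setminus(T\cap T')}$. The result is $\Delta_S$, because the signs of the pairs with $T\cap T'=U$ sum to $(1-1-1)^{|S\setminus U|}=(-1)^{|S\setminus U|}$. Hence $\|\Delta_S^2-\Delta_S\|\le4^{|S|}\eta$ by \eqref{eq:commute}, and so $\Delta_S\ge-4^{|S|}\eta\,\Id$.

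Let $Q$ be a mixture $w$ and put $c_S=\sum_{I\cap S=\emptyset}w_I$. Then $0\le c_S\le r_0(w)\le1$ for nonempty $S$. A unit vector $f\in N$ satisfies $\Delta_\emptyset f=0$ and $\sum_{S\ne\emptyset}\langle\Delta_Sf,f\rangle=1$. Consequently,
\[
0\le\langle Q_\pi f,f\rangle\le\sum_Iw_I\langle\widetilde P_If,f\rangle
=r_0(w)-\sum_{S\ne\emptyset}(r_0(w)-c_S)\langle\Delta_Sf,f\rangle
\le r_0(w)+5^K\eta .\qedhere
\]
\end{proof}

\subsection{Gaussian secrets}

Let $W$ be an isonormal Gaussian process on $H$, that is, a centered Gaussian process with $\E[W(h)W(h')]=\langle h,h'\rangle$. We use the Wiener chaos decomposition in the following form (Janson (1997), Chapters~2 and~4). The space of square-integrable functions of $W$ with mean zero is isometric to the direct sum over $n\ge1$ of the symmetric tensor powers of $H$, with $W(h)$ corresponding to $h$. Conditional expectation given $(W(h):h\in M_I)$ acts on the $n$th summand as $R_I^{\otimes n}$. Let $\Gamma(M)$ be the nested family formed by the ranges of these conditional expectations.

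\begin{lem}\label{lem:gauss}
For every scheme $Q$, $r_{\Gamma(M)}(Q)=r_M(Q)$.
\end{lem}

\begin{proof}
The first summand gives $r_{\Gamma(M)}\ge r_M$. The $k$th power of a cycle acts on the $n$th summand as $(Q_M^k)^{\otimes n}$, whose norm is at most $\|Q_M^k\|^n\le\|Q_M^k\|$. For a mixture, $0\le\sum_Iw_IR_I^{\otimes n}\le Q_M\otimes\Id^{\otimes(n-1)}$. In both cases the reverse inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For each nonempty $A\subseteq[K]$, let $\xi_A$ list the values of $W$ on an orthonormal basis of $M_{[K]\setminus A}$, encoded in $\F^\N$ by a Borel injection. If $A\cap I=\emptyset$, then $M_{[K]\setminus A}\subseteq M_I$, with equality for $A=[K]\setminus I$. Hence $\xi_{-I}$ and $(W(h):h\in M_I)$ generate the same $\sigma$-algebra up to null sets.

Choose $m$ so that $5^K\eta\le\varepsilon$, and let $\pi$ be the target of Section~\ref{sec:share}. By Proposition~\ref{prop:share}, the isometry $Vh=W(h)$ satisfies $P_IV=VR_I$. By the same proposition and Lemma~\ref{lem:gauss},
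\[
r_\pi(Q)=\max\{r_M(Q),r(Q_\pi|_N)\}\quad\text{and}\quad r(Q_\pi|_N)\le r_0(Q)+\varepsilon .
\]
Together with \eqref{eq:trivial}, this proves the first part. The second part requires perturbing $M$ so that $\xi$ becomes nondegenerate, which is done in Appendix~\ref{app:density}.
\end{proof}

\begin{rem}\label{rem:gauss}
Let $K\ge3$ and $H=\R$, and let $M_I=\R$ if $|I|\le1$ and $M_I=\{0\}$ otherwise. Theorem~\ref{thm:real} gives a target for which no full Gibbs sampler has a spectral gap, although every cycle having a block with two or more coordinates has rate at most $\varepsilon$.

Gaussian targets cannot approach this behavior, whatever the dimensions of the coordinates. Suppose $\pi$ is Gaussian and each cycle $(\{i\},[K]\setminus\{i\})$ has rate at most $\varrho$. This rate is the squared maximal correlation of $X_i$ and $X_{-i}$. For a centered linear function $f=\sum_if_i(X_i)$, we then have
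\[
\sum_i\|f-P_{\{i\}}f\|^2=\sum_i\|f_i-P_{\{i\}}f_i\|^2\ge(1-\varrho)\sum_i\|f_i\|^2\ge\frac{1-\varrho}{K}\|f\|^2 .
\]
By Lemma~\ref{lem:gauss}, the uniform random-scan sampler has gap at least $(1-\varrho)/K^2$.
\end{rem}

\section{Attainable rates}\label{sec:rates}

\subsection{Finite lists of mixtures}

For a nested family $M$ and a mixture $w$,
\begin{equation}\label{eq:var}
r_M(w)=\sup\Bigl\{\Bigl\|\sum_Iw_Iv_I\Bigr\|^2:v_I\in M_I,\ \sum_Iw_I\|v_I\|^2\le1\Bigr\}.
\end{equation}
Indeed, the right side is the squared norm of the map $L\colon(v_I)\mapsto\sum_Iw_Iv_I$ on the weighted direct sum of the $M_I$, and $LL^*=\sum_Iw_IR_I$. Formula \eqref{eq:var} involves only finitely many vectors, so it can be expressed through their Gram matrix. (Drori and Teboulle (2014) use Gram matrices in a similar way in convex optimization.) Theorem~\ref{thm:real} ensures that nothing is lost in this reduction.

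\begin{thm}\label{thm:sdp}
Let $w^1,\dots,w^p$ be mixtures and let $\rho\in[0,1]^p$. The following are equivalent.
\begin{enumerate}
\item The vector $\rho$ is a limit of vectors $(r_\pi(w^1),\dots,r_\pi(w^p))$.
\item The vector $\rho$ is such a limit along strictly positive targets on finite product spaces.
\item For every $t\in[p]$, it holds that $\rho_t\ge1-c(w^t)$, and there is a positive semidefinite matrix $\Sigma$, indexed by blocks and depending on $t$, such that
\begin{equation}\label{eq:sdp1}
\sum_Jw^t_J\Sigma_{JJ}=1,\qquad\sum_{J,J'}w^t_Jw^t_{J'}\Sigma_{JJ'}\ge\rho_t,
\end{equation}
and, for every $s\in[p]$, the matrix
\begin{equation}\label{eq:sdp2}
\Bigl(\bigl(\rho_sw^s_I\,1_{\{I=I'\}}-w^s_Iw^s_{I'}\bigr)\Sigma_{JJ'}\Bigr)_{(I,J),(I',J')},
\end{equation}
indexed by pairs of blocks with $I\subseteq J$ and $I'\subseteq J'$, is positive semidefinite.
\end{enumerate}
\end{thm}

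\begin{proof}
If $\Sigma$ is the Gram matrix of vectors $u_J$, then the quadratic form of \eqref{eq:sdp2} at $(a_{IJ})$ equals
\begin{equation}\label{eq:form}
\rho_s\sum_Iw^s_I\|v_I\|^2-\Bigl\|\sum_Iw^s_Iv_I\Bigr\|^2,\qquad\text{where }v_I=\sum_{J\supseteq I}a_{IJ}u_J .
\end{equation}

Suppose that assertion 1 holds along targets $\pi_n$, and fix $t$. The bound on $\rho_t$ follows from \eqref{eq:trivial}. By \eqref{eq:var}, for the target $\pi_n$ there are $u_J\in\ran(P_J-\Pi)$, with $u_J=0$ when $w^t_J=0$, such that
\[
\sum_Jw^t_J\|u_J\|^2=1\quad\text{and}\quad\Bigl\|\sum_Jw^t_Ju_J\Bigr\|^2\ge r_{\pi_n}(w^t)-\frac1n .
\]
The vectors $v_I$ in \eqref{eq:form} lie in $\ran(P_I-\Pi)$. Hence \eqref{eq:form} is nonnegative when $\rho_s$ is replaced by $r_{\pi_n}(w^s)$. The Gram matrices are bounded in $n$, and any limit point satisfies assertion 3.

Suppose that assertion 3 holds. For each $t$, choose vectors $u_J$ with Gram matrix $\Sigma$, and let $M^t_I=\operatorname{span}\{u_J:J\supseteq I\}$. This is a finite-dimensional nested family. By \eqref{eq:var} and \eqref{eq:form}, $r_{M^t}(w^s)\le\rho_s$ for all $s$, and \eqref{eq:sdp1} gives equality for $s=t$. So $M^1\oplus\dots\oplus M^p$ has rates $\rho$. By Theorem~\ref{thm:real}, $\rho$ is a limit of the rates of targets with positive densities on $\R^K$.

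Discretize each coordinate of such a target by refining finite partitions of $\R$ into nondegenerate intervals that generate the Borel sets. The resulting finite targets are strictly positive. The centered functions of the discretized $X_{-I}$ form increasing subspaces with dense union in $\ran(P_I-\Pi)$, so the rates of mixtures converge by \eqref{eq:var}. This gives assertion 2, which clearly implies assertion 1.
\end{proof}

Membership in the closure of the attainable set is thus decided by $p$ semidefinite feasibility problems, whose size is exponential in $K$. In particular, this closure is a semialgebraic set.

\subsection{Uniformly chosen blocks}

Mak and Hobert (2026), Proposition~4.3, showed that enlarging the blocks of a mixture cannot increase its rate. That is the case $\lambda=1$ of the following inequality. Note that $r_\pi(w)>0$ for every mixture by \eqref{eq:trivial}.

\begin{prop}\label{prop:couple}
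Let $w$ and $w'$ be mixtures, and let $(I,J)$ be a random pair of blocks with $I\sim w$, $J\sim w'$, and $I\subseteq J$. Suppose $\lambda\ge0$ satisfies $\Var\E[h(J)\mid I]\le\lambda\Var h(J)$ for all real functions $h$. Then, for every target,
\[
\frac1{r_\pi(w)}-1\le\lambda\Bigl(\frac1{r_\pi(w')}-1\Bigr).
\]
\end{prop}

\begin{proof}
Let $M$ be the nested family of $\pi$. By \eqref{eq:var},
\[
\frac1{r_\pi(w')}-1=\inf\Bigl\{\frac{\E\|u_J-\E u_J\|^2}{\|\E u_J\|^2}:u_J\in M_J,\ \E u_J\ne0\Bigr\},
\]
where the expectations are over the random block, and similarly for $w$. Given $(u_J)$, let $v_I=\E[u_J\mid I]$. Then $v_I\in M_I$ and $\E v_I=\E u_J$. Applying the hypothesis to the coordinates of $u_J$ in an orthonormal basis gives $\E\|v_I-\E v_I\|^2\le\lambda\E\|u_J-\E u_J\|^2$.
\end{proof}

For $1\le k<K$, let $w^{(k)}$ be the uniform distribution on blocks of size $k$, and put
\[
\gamma_k=1-r_\pi(w^{(k)}),\qquad\theta_k=\frac{K-k}{k}\cdot\frac{\gamma_k}{1-\gamma_k}.
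\]

\begin{thm}\label{thm:uniform}
As $\pi$ ranges over all targets, the closure of the set of vectors $(\theta_1,\dots,\theta_{K-1})$ is $\{0\le\theta_1\le\dots\le\theta_{K-1}\le1\}$.
\end{thm}

\begin{proof}
By \eqref{eq:trivial}, $\gamma_k\le k/K$, so $\theta_k\le1$. Let $k\le K-2$, let $I\sim w^{(k)}$, and obtain $J$ by adding a uniformly chosen new element to $I$. The best $\lambda$ in Proposition~\ref{prop:couple} is the second largest eigenvalue of the walk on $k$-sets that adds a uniform element and then deletes one. Its transition matrix is
\[
\frac{(K-k)\Id+\mathsf A}{(K-k)(k+1)},
\]
where $\mathsf A$ is the adjacency matrix of the Johnson graph. The second largest eigenvalue of $\mathsf A$ is $k(K-k)-K$ (Brouwer, Cohen and Neumaier (1989), Section~9.1). Hence $\lambda=k(K-k-1)/\{(K-k)(k+1)\}$, and the proposition gives $\theta_k\le\theta_{k+1}$.

Conversely, it suffices to approximate any $0<\vartheta_1\le\dots\le\vartheta_{K-1}\le1$. Fix $k$ and choose $s\in[0,1)$ with $(1-s)/(1-s+Ks)=\vartheta_k$. Let $x_1,\dots,x_K$ be a basis of $\R^K$ consisting of unit vectors with pairwise inner products $s$. Define a nested family by
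\[
M^k_I=\begin{cases}\operatorname{span}\{x_i:i\notin I\}&\text{if }|I|\le k,\\ \{0\}&\text{if }|I|>k.\end{cases}
\]
For $j>k$, the rate of $w^{(j)}$ is zero. For $j\le k$, the operator $\sum_Iw^{(j)}_IR_I$ commutes with all permutations of the $x_i$. It therefore has $f=\sum_ix_i$ as an eigenvector and is scalar on $f^\perp$. For $|I|=j$, the vector $R_If$ is a multiple of $u=\sum_{i\notin I}x_i$ by symmetry, so the eigenvalue of $f$ is
\[
\rho=\frac{\langle f,u\rangle^2}{\|f\|^2\|u\|^2}=\frac{(K-j)(1-s+Ks)}{K(1-s+(K-j)s)}\ge\frac{K-j}K .
\]
The trace of the operator is $K-j$, so $\rho$ is the largest eigenvalue. A direct calculation gives $\frac{K-j}{j}(1/\rho-1)=\vartheta_k$. Hence the value of $\theta_j$ for $M^1\oplus\dots\oplus M^{K-1}$ is $\min_{k\ge j}\vartheta_k=\vartheta_j$. The corresponding rate is at least $r_0(w^{(j)})$, and Theorem~\ref{thm:real} finishes the proof.
\end{proof}

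Since $\gamma_k/k=\theta_k/\{K-k(1-\theta_k)\}$, the gap per updated coordinate is nondecreasing in the block size. In particular, $\gamma_k\ge k\gamma_1$, which is the bound of Lee (2024) with the best constant. The converse half of Theorem~\ref{thm:uniform} shows that no further inequality between these gaps exists.

\subsection{Two-component samplers}

For disjoint nonempty $A,B\subset[K]$, let $\varrho_\pi(A,B)$ be the rate of the sampler that alternates between $X_A\mid X_B$ and $X_B\mid X_A$, with all other coordinates collapsed. This is the rate of the cycle $([K]\setminus A,[K]\setminus B)$, and it equals the squared maximal correlation of $X_A$ and $X_B$ (Liu, Wong and Kong (1994)). It is therefore symmetric and nondecreasing in each argument.

\begin{cor}\label{cor:two}
Let $\varrho$ be a function of pairs of disjoint nonempty subsets of $[K]$, with values in $(0,1]$, that is symmetric and nondecreasing in each argument. Then $\varrho=\varrho_\pi$ for some target $\pi$.
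\end{cor}

\begin{proof}
For a pair $(A,B)$, choose unit vectors $u_A$ and $u_B$ with $\langle u_A,u_B\rangle^2=\varrho(A,B)$. Let $M_I$ be the span of those $u_C$, $C\in\{A,B\}$, with $C\cap I=\emptyset$. In this nested family, the cycle associated with $(A',B')$ has rate $\varrho(A,B)$ if one of $A',B'$ contains $A$ and the other contains $B$. Otherwise its rate is zero. By monotonicity, its rate in the direct sum over all pairs $(A,B)$ is $\varrho(A',B')$. Apply Theorem~\ref{thm:real} with $\varepsilon=\min\varrho$.
\end{proof}

\section{Inheritance of a spectral gap under conditional independence}\label{sec:inherit}

\subsection{The classification}

Fix a connected graph $G$ with vertex set $[K]$. A nonempty set of vertices is \emph{connected} if it induces a connected subgraph. A target is \emph{Markov} with respect to $G$ if $X_I$ and $X_J$ are conditionally independent given the remaining coordinates whenever $I$ and $J$ are disjoint and no edge joins them. In that case $P_I$ and $P_J$ commute and $P_IP_J=P_{I\cup J}$ (Mak and Hobert (2026), Proposition~4.12). A target on a countable product space is \emph{pairwise} if its mass function is a product of strictly positive factors $\psi_{ij}(x_i,x_j)$ over the edges of $G$. Pairwise targets are Markov.

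Recall that $Q\preceq Q'$ if every connected set contained in a block of $Q$ is contained in a block of $Q'$. This is a preorder with finitely many equivalence classes. A chain on a countable space with positive invariant distribution $\pi$ is \emph{geometrically ergodic} if there is $\rho<1$ such that, from every state, its total variation distance from $\pi$ after $n$ steps is $O(\rho^n)$.

\begin{thm}\label{thm:class}
For a set $\mathscr G$ of schemes, the following are equivalent.
\begin{enumerate}
\item For some target that is Markov with respect to $G$, the schemes with a spectral gap are exactly those in $\mathscr G$.
\item If $Q\in\mathscr G$ and $Q\preceq Q'$, then $Q'\in\mathscr G$.
\item For some pairwise target on $\N^K$, every scheme in $\mathscr G$ has a spectral gap and is geometrically ergodic, while every other scheme has no spectral gap and is not geometrically ergodic.
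\end{enumerate}
\end{thm}

For example, the hierarchical model in Section~5.2 of Mak and Hobert (2026) is Markov with respect to the path $U-W-V$. Here there are four classes of schemes. They are represented by a full sampler, the sampler that blocks $(U,W)$, the sampler that blocks $(V,W)$, and the collapsed sampler for $(U,V)$. The first class is the least, the last is the greatest, and the middle two are incomparable. So exactly six patterns occur. Their example is one of these. In another, both blocked samplers have a spectral gap and the full sampler has none.

The same preorder governs the orders of magnitude of the gaps. Let $\mathscr U$ be the finite set of mixtures whose positive weights are all equal.

\begin{thm}\label{thm:orders}
There is a constant $C_K$, depending only on $K$, with the following properties.
\begin{enumerate}
\item If $\pi$ is Markov with respect to $G$ and $Q\preceq Q'$ belong to $\mathscr U$, then $1-r_\pi(Q)\le C_K(1-r_\pi(Q'))$.
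\item If $\gamma\colon\mathscr U\to(0,1]$ is nondecreasing with respect to $\preceq$, then some pairwise target on a finite space satisfies $C_K^{-1}\gamma(Q)\le1-r_\pi(Q)\le C_K\gamma(Q)$ for all $Q\in\mathscr U$.
\end{enumerate}
\end{thm}

The targets of Section~\ref{sec:real} need not be Markov with respect to $G$, so a different construction is required.

\subsection{A trap with prescribed exits}

Fix a scheme $Q$, and let $\mathscr B$ be the collection of connected sets contained in no block of $Q$. Then $[K]\in\mathscr B$, and every member of $\mathscr B$ has at least two vertices. Moreover, $Q'\preceq Q$ if and only if no block of $Q'$ contains a member of $\mathscr B$. We construct a pairwise target with exactly one trap, which is easy to leave only by updating a block that contains a member of $\mathscr B$.

For each $B\in\mathscr B$, choose a walk $v^B_1,\dots,v^B_{L_B}$ in $G$ and an index $\ell_B$ such that
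\[
\{v^B_1,\dots,v^B_{\ell_B}\}=B\qquad\text{and}\qquad\{v^B_{\ell_B},\dots,v^B_{L_B}\}=[K].
\]
Necessarily $2\le\ell_B<L_B$. A state $x$ consists of a binary word $(b^B_1,\dots,b^B_{L_B})$ for each $B\in\mathscr B$. The bit $b^B_k$ is stored at the vertex $v^B_k$, and the coordinate $x_i$ lists the bits stored at $i$. Let $n=\sum_BL_B$, and let $\zero$ and $\one$ be the states with all bits equal to $0$ and to $1$. The \emph{support} of $x$ is the set of vertices that store a $1$.

A vertex is \emph{released} if it stores a bit $b^B_k=1$ with $k\ge\ell_B$ for some $B$. A position $(B,k)$ with $1\le k<L_B$ is a \emph{defect} if
\begin{itemize}
\item[(D1)] $(b^B_k,b^B_{k+1})=(0,1)$, or
\item[(D2)] $(b^B_k,b^B_{k+1})=(1,0)$, $k<\ell_B$, and $v^B_k$ is not released.
\end{itemize}
Let $U(x)$ be the number of defects and $Z(x)$ the number of zero bits. For $\alpha,\delta\in(0,1]$, define the \emph{trap for $Q$} to be the target
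\begin{equation}\label{eq:trap}
\mu(x)\propto\alpha^{U(x)}\delta^{Z(x)}.
\end{equation}
Whether $(B,k)$ is a defect depends only on the coordinates at the adjacent vertices $v^B_k$ and $v^B_{k+1}$, so $\mu$ is pairwise. Informally, the first $\ell_B$ bits of some word must be switched on together to leave $\zero$ without a defect. That word can then grow one bit at a time until it releases every vertex.

\begin{lem}\label{lem:landscape}
\begin{enumerate}
\item $U(\zero)=U(\one)=0$, and some state with a single nonzero bit has $U=1$.
\item If $x\ne\zero$ and $U(x)=0$, then the support of $x$ contains a member of $\mathscr B$. Every $B\in\mathscr B$ is the support of a state $x^B$ with $U(x^B)=0$.
\item In every state other than $\zero$ and $\one$, some bit can be changed from $0$ to $1$ without increasing $U$.
\end{enumerate}
\end{lem}

\begin{proof}
If there is no defect of type (D1), then each word consists of some number $n_B$ of ones followed by zeros. If, in addition, $n_B<\ell_B$ for all $B$, then no vertex is released, and the defects are exactly the positions $(B,n_B)$ with $n_B\ge1$. This observation proves the first claim of assertion 2 and, on taking one $n_B$ equal to $1$ and the others to $0$, the nontrivial part of assertion 1. For $x^B$, take $n_B=\ell_B$ and let all other words be zero.

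For assertion 3, note that released vertices remain released when a bit is switched on. New defects can therefore appear only at the two positions that involve this bit. If $(B,k)$ is a defect of type (D1), switch on $b^B_k$. This removes the defect and can create one only at $(B,k-1)$.

Suppose there is no defect of type (D1). Extending a word by switching on $b^B_{n_B+1}$ can create a defect only at $(B,n_B+1)$, and only of type (D2). There are three cases.
\begin{itemize}
\item If some word consists entirely of ones, then all vertices are released, so any incomplete word can be extended without creating a defect.
\item If $\ell_B\le n_B<L_B$ for some $B$, then extending that word creates no defect.
\item Otherwise $n_B<\ell_B$ for all $B$. Extending a word with $n_B\ge1$ removes the defect at $(B,n_B)$ and creates at most one.\qedhere
\end{itemize}
\end{proof}

We convert this into spectral information by a path argument of the kind used for energy landscapes by Holley and Stroock (1988).

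\begin{lem}\label{lem:trap}
Let $C=2^{n+1}n^2$, and let $Q'$ be any scheme. For the target \eqref{eq:trap} and all functions $f$, the following hold.
\begin{enumerate}
\item $\Var_\mu f\le C\alpha^{-1}\mathcal E_{Q'}(f)$.
\item If $Q'\not\preceq Q$, then $\Var_\mu f\le C\mathcal E_{Q'}(f)$.
\item If $Q'\preceq Q$, then each Gibbs step of $Q'$ leaves $\zero$ with probability at most $C\alpha\delta^{-n}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $x$ and $y$ agree outside a block $I$ of $Q'$, then $P_If(x)=P_If(y)$, so
\begin{equation}\label{eq:edge}
\min\{\mu(x),\mu(y)\}\,(f(x)-f(y))^2\le2\|f-P_If\|^2\le2\mathcal E_{Q'}(f).
\end{equation}
Since the blocks cover $[K]$, this applies whenever $x$ and $y$ differ in one bit.

By Lemma~\ref{lem:landscape}, every $x\ne\zero$ is joined to $\one$ by a path that switches on one bit at a time and along which $\mu$ is nondecreasing. The path has at most $n$ steps, so \eqref{eq:edge} gives
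\begin{equation}\label{eq:path}
\mu(x)(f(x)-f(\one))^2\le2n^2\mathcal E_{Q'}(f).
\end{equation}
From $\zero$, first move to a state with a single nonzero bit and $U=1$, whose mass is at least $\alpha\mu(\zero)$, and continue from there. This proves \eqref{eq:path} for $x=\zero$ with an extra factor $\alpha^{-1}$ on the right. If $Q'\not\preceq Q$, then some block of $Q'$ contains a set $B\in\mathscr B$. We may then move first to $x^B$, whose mass is at least $\mu(\zero)$, and no extra factor is needed. Summing over the $2^n$ states proves assertions 1 and 2.

If $Q'\preceq Q$, then every $y\ne\zero$ with support in a block of $Q'$ has $U(y)\ge1$. Hence $\mu(y)\le\alpha\delta^{-n}\mu(\zero)$, and summing over these states proves assertion 3.
\end{proof}

\subsection{Proofs of the classification theorems}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $\pi$ be Markov and let $Q\preceq Q'$. If a block $I$ of $Q$ has connected components $J_1,\dots,J_k$, then $P_I$ is the product of the commuting projections $P_{J_1},\dots,P_{J_k}$. Thus $\Id-P_I\le\sum_d(\Id-P_{J_d})$. Each $J_d$ lies in a block $I'$ of $Q'$, and $\Id-P_{J_d}\le\Id-P_{I'}$. It follows that
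\begin{equation}\label{eq:compare}
\mathcal E_Q(f)\le K2^K\mathcal E_{Q'}(f).
\end{equation}
By Lemma~\ref{lem:solid}, assertion 1 implies assertion 2. Clearly assertion 3 implies assertion 1.

Assume assertion 2. For a strictly positive target on a countable space,
\[
\|Q_\pi^k(x,\cdot)-\pi\|_{\mathrm{TV}}\le\pi(x)^{-1/2}\|Q_\pi^k-\Pi\|,
\]
so a spectral gap implies geometric ergodicity. It is therefore enough to find a pairwise target for which the schemes in $\mathscr G$ have a spectral gap and the others are not geometrically ergodic. If $\mathscr G$ contains all schemes, take independent coordinates. Otherwise, let $Q_1,\dots,Q_p$ represent the equivalence classes outside $\mathscr G$.

For $j\in[p]$ and $t\ge1$, let $\mu_{j,t}$ be the trap for $Q_j$ with $\delta=2^{-t}$ and $\alpha=\delta^{n_j+1}$. Here the walks, and hence the number $n_j$ of bits, do not depend on $t$. Let $\pi$ be the product of all the $\mu_{j,t}$. We have $1-\mu_{j,t}(\one)\le2^{n_j-t}$, which is summable. By the Borel--Cantelli lemma, each $X_i$ takes values in the countably infinite set of bit sequences with finitely many zeros, which we identify with $\N$. The state $o$ with no zeros has positive mass. For any state $x\in\N^K$, the ratio $\pi(x)/\pi(o)$ is the product of the weights in \eqref{eq:trap}, of which only finitely many differ from $1$. Hence $\pi$ is a pairwise target on $\N^K$.

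Let $Q\in\mathscr G$. By assertion 2, $Q\not\preceq Q_j$ for all $j$. Lemma~\ref{lem:trap} shows that the equally weighted mixture of the blocks of $Q$ has a gap under $\mu_{j,t}$ that is bounded below uniformly in $j$ and $t$. By Lemma~\ref{lem:product}, this mixture has a spectral gap under $\pi$. By Lemma~\ref{lem:solid}, so does $Q$.

Let $Q\notin\mathscr G$, so that $Q\preceq Q_j$ for some $j$. Since $\pi$ is strictly positive, the chain is irreducible and aperiodic. Let $A_t$ be the set of states whose $(j,t)$ factor equals $\zero$. A Gibbs step of $\pi$ acts on this factor as a Gibbs step of $\mu_{j,t}$. By Lemma~\ref{lem:trap}, one iteration from any state of $A_t$ leaves $A_t$ with probability at most $C'2^{-t}$, where $C'$ does not depend on $t$. Started from $o$, the chain reaches $A_t$ before returning to $o$ with some probability $q_t>0$. For all large $t$, the return time $\tau$ to $o$ thus satisfies
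\[
\Pr{}_o(\tau>k)\ge q_t(1-C'2^{-t})^k,\qquad k\ge1 .
\]
Consequently $\E_o[\beta^\tau]=\infty$ for every $\beta>1$. By Kendall's theorem (Meyn and Tweedie (2009), Theorem~15.1.1), geometric convergence of $Q_\pi^k(o,o)$ to $\pi(o)$ would imply that $\E_o[\beta^\tau]<\infty$ for some $\beta>1$. Hence the chain is not geometrically ergodic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
The first part follows from \eqref{eq:compare}. For the second, fix the walks once for each of the finitely many pairs $(G,\mathscr B)$, so that the constants in Lemma~\ref{lem:trap} are bounded by some $C$ depending only on $K$. For $Q\in\mathscr U$, let $\mu_Q$ be the trap for $Q$ with $\delta=1$ and $\alpha=\gamma(Q)$.

Consider the gap of $Q'\in\mathscr U$ under $\mu_Q$. If $Q'\not\preceq Q$, it lies between $2^{-K}C^{-1}$ and $1$. If $Q'\preceq Q$, it lies between $2^{-K}C^{-1}\gamma(Q)$ and $2C\gamma(Q)$. The last bound is obtained by testing the indicator of $\zero$ and using $\mu_Q(\zero)\le1/2$. Let $\pi$ be the product of the $\mu_Q$. By Lemma~\ref{lem:product}, the gap of $Q'$ under $\pi$ is the minimum of these gaps. Up to constants depending only on $K$, this is $\min\{\gamma(Q):Q'\preceq Q\}=\gamma(Q')$.
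\end{proof}

\begin{rem}
Under a prescribed graph, we have determined the existence and the orders of magnitude of spectral gaps, but not their exact values. We do not know whether every nested family satisfying $R_IR_J=R_{I\cup J}$ for disjoint nonadjacent $I$ and $J$ can be realized by Markov targets in the sense of Theorem~\ref{thm:real}. Also, the targets in this paper are built for the purpose, and the densities in Theorem~\ref{thm:real} are not claimed to be smooth. Special classes of targets can satisfy further relations, as Remark~\ref{rem:gauss} illustrates. Theorem~\ref{thm:class} shows that any further inheritance rule must use more about a model than its conditional independence graph.
\end{rem}

\appendix

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Functions of finitely many factors are dense in $L^2(\pi)$, and $P_I$ acts on them as the tensor product of the operators $P^{(t)}_I$. By induction, it suffices to treat two factors.

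For the first assertion, let $T_t=P^{(t)}_IP^{(t)}_J$ and $S_t=P^{(t)}_{I\cup J}$, so that $T_tS_t=S_tT_t=S_t$. We have
\[
T_1\otimes T_2-S_1\otimes S_2=S_1\otimes(T_2-S_2)+(T_1-S_1)\otimes T_2 .
\]
This is the direct sum of an operator on $\ran S_1\otimes L^2(\mu_2)$ and an operator on $\ker S_1\otimes L^2(\mu_2)$. Its norm is therefore at most $\max_t\|T_t-S_t\|$.

For the second assertion, split $L^2_0(\pi)$ into the invariant subspaces $1\otimes L^2_0(\mu_2)$ and $L^2_0(\mu_1)\otimes L^2(\mu_2)$. On the first, the mixture has norm $r_{\mu_2}(w)$. On the second,
\[
0\le\sum_Iw_IP^{(1)}_I\otimes P^{(2)}_I\le\Bigl(\sum_Iw_IP^{(1)}_I\Bigr)\otimes\Id,
\]
so its norm is at most $r_{\mu_1}(w)$. Restricting to $L^2_0(\mu_1)\otimes1$ gives equality.

\section{Proof of the second part of Theorem~\ref{thm:real}}\label{app:density}

Replace $M$ by $M\oplus M^0$. We may then assume that $r_M\ge r_0$ and that $H_A:=M_{[K]\setminus A}$ is nonzero for every nonempty $A$. Note that $H_A$ increases with $A$. Below, $A$ always ranges over nonempty sets.

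\emph{A perturbation.} Let $\widehat H=H\oplus\bigoplus_AH_A$, and let $\iota_A$ be the embedding of $H_A$ as the summand indexed by $A$. For $\delta>0$, define
\[
V^\delta_A=\{u+\delta^{|A|}\iota_Au:u\in H_A\},\qquad M^\delta_I=\sum_{A\cap I=\emptyset}V^\delta_A .
\]
The subspaces $V^\delta_A$ are linearly independent, and $M^\delta$ is a nested family in their sum. Its rates can be computed in $\widehat H$, because all its projections vanish on the orthogonal complement of that sum.

Let $I$ be a block and $S=[K]\setminus I$. If $A\subsetneq S$ and $u\in H_A$, then $u\in H_S$, and the corresponding elements of $V^\delta_A$ and $V^\delta_S$ differ by $\delta^{|A|}(\iota_Au-\delta^{|S|-|A|}\iota_Su)$. Hence $M^\delta_I$ is the image of $H_S\oplus\bigoplus_{A\subsetneq S}H_A$ under the map
\[
(u,(u_A))\longmapsto u+\delta^{|S|}\iota_Su+\sum_{A\subsetneq S}\bigl(\iota_Au_A-\delta^{|S|-|A|}\iota_Su_A\bigr).
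\]
As $\delta\to0$, this map converges to an isometry. So the projection onto $M^\delta_I$ converges to the projection onto $M_I\oplus\bigoplus_{A\subsetneq S}\iota_AH_A$.

On the summand $\iota_AH_A$, each limiting projection is either the identity or zero, and it is zero if $I\cap A\ne\emptyset$. On that summand, every cycle therefore vanishes and every mixture $w$ has norm at most $1-c(w)$. Since $r_M\ge r_0$ and the spectral radius is continuous in finite dimensions,
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}r_{M^\delta}(Q)=r_M(Q)\quad\text{for every scheme }Q.
\end{equation}

\emph{A positive density.} Fix $\delta$, let $W$ be isonormal on $M^\delta_\emptyset$, and let $\xi_A$ list the values of $W$ on an orthonormal basis of $V^\delta_A$. Then $\xi_{-I}$ generates the same $\sigma$-algebra as $(W(h):h\in M^\delta_I)$. By linear independence, $\xi$ is a nondegenerate Gaussian vector, so its distribution is equivalent to the product of the distributions of the $\xi_A$. Each of these is atomless and hence isomorphic, modulo null sets, to the uniform distribution on $\F^\N$. Encode the $\xi_A$ by such isomorphisms. Then $\xi$ has a positive density $q$ with respect to the uniform distribution.

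Now share $\xi$ as in Section~\ref{sec:share}. When all shares are independent and uniform, the decoded family $\xi(x)$ is uniform, and the conditional distribution of the shares given $\xi(x)$ is the product of the measures $\nu_{A,z}$. So $\pi$ has the positive density $x\mapsto q(\xi(x))$ with respect to the uniform distribution on all shares. Identify the uniform distribution of each $X_i$ with the standard normal distribution, again modulo null sets. This does not change any rate, and it yields a target on $\R^K$ with a strictly positive Lebesgue density. As in the proof of the first part,
\[
\max\{r_{M^\delta},r_0\}\le r_\pi\le\max\{r_{M^\delta},r_0+5^K2^{-m/2}\}.
\]
Let $\delta\to0$ and $m\to\infty$, and use \eqref{eq:limit}.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. \emph{J. Multivariate Anal.} \textbf{38} 82--99.

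Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2024). Universality of spectral independence with applications to fast mixing in spin glasses. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.

Badea, C., Grivaux, S. and M\"uller, V. (2011). The rate of convergence in the method of alternating projections. \emph{Algebra i Analiz} \textbf{23} 1--30.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. In \emph{Advances in Cryptology, CRYPTO '88} 27--35. Springer.

Brouwer, A. E., Cohen, A. M. and Neumaier, A. (1989). \emph{Distance-Regular Graphs}. Springer, Berlin.

Chlebicka, I., {\L}atuszy\'nski, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. \emph{Ann. Appl. Probab.} \textbf{35} 142--157.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.} \textbf{17} 230--261.

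Dav\`i, F., Dziembowski, S. and Venturi, D. (2010). Leakage-resilient storage. In \emph{Security and Cryptography for Networks} 121--137. Springer.

Diaconis, P., Khare, K. and Saloff-Coste, L. (2010). Stochastic alternating projections. \emph{Illinois J. Math.} \textbf{54} 963--979.

Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} \textbf{145} 451--482.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

Gelfand, A. E. and Smith, A. F. M. (1990). Sampling-based approaches to calculating marginal densities. \emph{J. Amer. Statist. Assoc.} \textbf{85} 398--409.

Geman, S. and Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{6} 721--741.

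Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} \textbf{115} 553--569.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Lee, H. (2024). Parallelising Glauber dynamics. arXiv:2307.07131.

Liu, J. S. (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. \emph{J. Amer. Statist. Assoc.} \textbf{89} 958--966.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} \textbf{81} 27--40.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

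Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

Peyre, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.

Qin, Q. and Jones, G. L. (2022). Convergence rates of two-component MCMC samplers. \emph{Bernoulli} \textbf{28} 859--885.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{59} 291--317.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} \textbf{28} 100--113.

\endgroup

\end{document}
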